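# Lossless Adaptive Online Learning via Frequent Directions: The Step Size Determines the Sketching Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequent directions (FD) makes full-matrix ADAGRAD (ADA-FULL) affordable, but existing regret bounds pay an error term whose smallness is justified by a low-rank assumption. We ask how large the sketch must be to lose nothing on arbitrary gradients. The answer is governed by $\kappa=D^2/\eta^2$, where $\eta$ is the step size and $D$ bounds the norm of the comparator. We propose ADA-FDR, which reinvests unused regret in its damping parameter. With sketching size $O((\kappa+1)\log\log T)$, it satisfies the comparator-dependent regret bound of ADA-FULL on every sequence, with the same constants and no additional term. The factor $\log\log T$ is necessary for every nondecreasing damping rule, and constant damping fails at every sketching size below the dimensionality $d$. With a sketch of size $\tau\le\kappa$, the optimal approximation factor is $\Theta(\sqrt{\kappa/\tau})$. Finally, any randomized learner that comes within a constant factor of the bound needs $\Omega(d\min\{\kappa,d\})$ bits, even against losses fixed in advance.

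**Index Terms**—Online learning, frequent directions, adaptive subgradient methods, memory lower bounds

## 1 Introduction

ADA-FULL adapts to correlations among gradients by storing a $d\times d$ matrix [1]. Wan and Zhang [2] replaced this matrix with an FD sketch [3] of $\tau$ rows, and proved that the regret bound changes little when the gradients are approximately low-rank. Later work reduced the error term [4], [5], [6]. Throughout this line of work, $\tau$ is meant to cover the effective rank of the gradients, while the step size $\eta$ and the damping $\delta$ are chosen separately. The default experiments of [2], for example, fix $\tau=20$ and search $\eta$ over four orders of magnitude.

However, the rank is unknown in advance, and it depends on the learner's own decisions. This raises a question: *for a given step size, how large must the sketch be to keep the entire guarantee of ADA-FULL, if nothing is assumed about the spectrum?*

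One might expect the answer to be $d$. We show that it is essentially $\min\{\kappa,d\}$, where $\kappa=D^2/\eta^2$. The reason lies in the proximal matrix of [2], which adds the damping outside the square root. Each direction that grows past the damping then contributes less regret than the bound of ADA-FULL allows. Our algorithm measures these savings and spends half of them on more damping, which produces more savings. If the sketch has slightly more than $\kappa$ rows, the other half always covers the sketching error. For instance, $10(\kappa+1)$ rows suffice for every $d$ and every $T\le10^{15}$.

We complement the algorithm with three lower bounds, which apply to all nondecreasing damping rules, all methods that store combinations of gradients, and all learners with bounded memory, respectively.

## 2 Related Work

### 2.1 ADAGRAD

In round $t$, the learner plays $\beta_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$. As in [2], we present the case without a composite regularizer. Assume $\|g_t\|\le\delta$, and write

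$$R_T(u)=\sum_{t=1}^T\big(f_t(\beta_t)-f_t(u)\big),\qquad \bar g_t=\sum_{i\le t}g_i,\qquad G_t=\sum_{i\le t}g_ig_i^\top .$$

The dual averaging form of ADA-FULL plays $\beta_{t+1}=-\eta(\delta I+G_t^{1/2})^{-1}\bar g_t$. The analysis of [1] gives

$$R_T(u)\le B_\eta(u):=\frac1{2\eta}u^\top(\delta I+G_T^{1/2})u+\eta\operatorname{tr}(G_T^{1/2}).\tag{1}$$

This is our benchmark. As usual, it is evaluated on the gradients received by the learner in question.

It is common to weaken (1) by replacing $u^\top G_T^{1/2}u$ with $\|u\|^2\operatorname{tr}(G_T^{1/2})$, as in (17) of [2]. Cutkosky [7] pointed out that the weakened bound is no better in order than that of scalar gradient descent, and that the benefit of full matrices appears in (1). Since $B_\eta(u)\ge\eta\sqrt{\operatorname{tr}G_T}$, a large gain over the scalar bound $D\sqrt{\operatorname{tr}G_T}$ requires $\eta\ll D$, that is, $\kappa\gg1$. Cutkosky and Sarlos [8] obtained a different full-matrix bound in $O(d)$ space, under a condition on the gradient sequence.

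### 2.2 Matrix Sketching and Frequent Directions

FD and its fast version FFD [3], [2] start from $S_0=0$ and maintain a sketch satisfying

$$S_t^\top S_t=\big(S_{t-1}^\top S_{t-1}+g_tg_t^\top-\sigma_tI\big)_+,\tag{2}$$

where $(\cdot)_+$ sets negative eigenvalues to zero. In FD, $\sigma_t$ is the $\tau$th largest eigenvalue of $S_{t-1}^\top S_{t-1}+g_tg_t^\top$. FFD uses this value when its $2\tau$ rows are full, and uses $\sigma_t=0$ otherwise. Let $\Delta_t=\sum_{i\le t}\sigma_i$.

Luo *et al.* [9] applied FD to online Newton step. ADA-FD [2] uses the proximal matrix $\delta I+(S_t^\top S_t)^{1/2}$ and pays a term proportional to $\sum_t\sqrt{\sigma_t}$. Adding the discarded mass back [10], [11] gives the compensated matrix

$$A_t=S_t^\top S_t+\Delta_tI.$$

With this matrix, Feinberg *et al.* [4] obtained the error term $\sqrt{d(d-\tau)\Delta_T}$. The best existing bound is that of FTSL [5], [6], which runs dual averaging with $A_t^{1/2}$ and has the error term $\sqrt{\Delta_T}$.

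### 2.3 Memory Lower Bounds

FD is space-optimal for approximating $G_T$ [3], but a learner need not approximate $G_T$. Memory lower bounds are also known for streaming linear prediction [12], and for convex minimization and feasibility [13], [14], [15]. These results do not concern (1) or its dependence on the step size.

## 3 A Lossless Variant of ADA-FULL

We first describe the algorithm and its guarantee, and then state the lower bounds. We assume $\tau\le d$, since otherwise $G_t$ can be stored exactly.

### 3.1 Adaptive Online Learning via FD with Reinvestment

ADA-FDR uses the proximal matrix $H_t=\delta_tI+A_t^{1/2}$. In each round it computes a lower bound $\alpha_t$ on the increase of $\operatorname{tr}(G_t^{1/2})$. It then subtracts the cost that the dual averaging analysis charges for the round, and adds a multiple of the remainder to $\delta_t$.

**Algorithm 1.** ADA-FDR

**Input:** $\eta,\delta,\kappa>0$ and $\tau$. Set $S_0=0$, $\delta_0=\delta$ and $\beta_1=0$.

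For $t=1,\dots,T$:

1. Play $\beta_t$ and receive $g_t$.
2. Compute $\alpha_t=\operatorname{tr}\big((A_{t-1}+g_tg_t^\top)^{1/2}\big)-\operatorname{tr}(A_{t-1}^{1/2})$.
3. Set $s_t=\alpha_t-\frac12g_t^\top H_{t-1}^{-1}g_t$ and $\delta_t=\delta_{t-1}+s_t/\kappa$.
4. Update $S_t$ and $\Delta_t$ by FD or FFD.
5. Set $\beta_{t+1}=-\eta H_t^{-1}\bar g_t$.

#### 3.1.1 Computational Complexity

Both $A_t$ and $H_t$ act as multiples of the identity outside the row space of the sketch, and $\alpha_t$ uses only eigenvalues that the implementations in [2] already compute. Hence the algorithm stores $O(\tau d)$ numbers. Its time per round is $O(\tau^2d)$ with FD, and $O(\tau d+\tau^3)$ on average with FFD.

#### 3.1.2 Theoretical Guarantees

**Theorem 1.** *Let $\kappa=D^2/\eta^2$. For every sequence with $\|g_t\|\le\delta$ and every $\|u\|\le D$, ADA-FDR ensures*

$$R_T(u)\le\Big(1+\frac{\kappa}{2\tau}\Big)B_\eta(u).\tag{3}$$

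*Moreover, it ensures $R_T(u)\le B_\eta(u)$ whenever*

$$\tau>(\kappa+1)\Big(1+3\ln\big(2+\ln(1+\sqrt T)\big)\Big).\tag{4}$$

When $\tau\le\kappa$, we can instead run the algorithm with step size $\eta'=D/\sqrt\tau$ and with $\tau$ in place of $\kappa$. Since $B_{\eta'}\le(\eta'/\eta)B_\eta$, (3) gives

$$R_T(u)\le\tfrac32\sqrt{\kappa/\tau}\;B_\eta(u).\tag{5}$$

### 3.2 Lower Bounds

We first consider *damped FD methods*, which play

$$\beta_{t+1}=-\eta(\delta_tI+A_t^{1/2})^{\dagger}\bar g_t .$$

Here $A_t$ comes from FD, and $0\le\delta_0\le\delta_1\le\cdots$ is chosen by any deterministic online rule. FTSL is the case $\delta_t=0$.

**Theorem 2.** *Consider a damped FD method with $\tau<d$. Let $\delta=1$ and $T=N(2\tau+\lceil2\kappa\rceil)$ for an integer $N\ge3$.*

*(a) If $\delta_t$ is a constant, some sequence and some $\|u\|=D$ satisfy $R_T(u)\ge B_\eta(u)+\Omega(\sqrt T)$, as $N\to\infty$ with the other parameters fixed.*

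*(b) If $\kappa\ge10$ and (1) holds for all $\|u\|\le D$ and all sequences of length at most $T$, then*

$$\tau\ge\frac\kappa{10}\ln\Big(\frac14\ln\frac N2\Big).$$

Thus, for $\kappa\ge10$ and $T\ge\kappa^2$, the smallest lossless sketch in this family has size $\Theta(\min\{d,\kappa\log\log T\})$.

Next, call a deterministic learner a *$\tau$-vector method* if it maintains subspaces of dimension at most $\tau$ such that

$$U_0=\{0\},\qquad U_t\subseteq U_{t-1}+\operatorname{span}(g_t),\qquad \beta_{t+1}\in U_t.$$

It may store unlimited additional scalars. This class contains ADA-FD and all damped FD methods, and their FFD versions are $2\tau$-vector methods.

**Theorem 3.** *Let $d\ge\tau+2$. For every $\tau$-vector method and every $T$, there are linear losses with $\|g_t\|=\delta$ and a comparator with $\|u\|=D$ such that*

$$R_T(u)=\delta D\sqrt T,\qquad B_\eta(u)\le\delta D\Big(\sqrt\kappa+\sqrt{(\tau+2)T/\kappa}\Big).$$

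Letting $T\to\infty$ shows that no such method has an approximation factor below $\sqrt{\kappa/(\tau+2)}$. This matches (5).

Finally, we remove all structural restrictions. A *$b$-bit learner* keeps $b$ bits between rounds. It has free access to the round number and to a random seed, may use unlimited computation, and observes both $f_t(\beta_t)$ and $g_t$. It is *$C$-competitive* if

$$\mathbb E R_T(u)\le C\,\mathbb E B_\eta(u)$$

for all $\|u\|\le D$ and all sequences of convex $\delta$-Lipschitz losses that are fixed in advance, together with their subgradient rules.

**Theorem 4.** *There is an absolute constant $c>0$ such that, if $C\ge1$, $C^6\le c\kappa$ and $C^2\kappa\le cd$, every $C$-competitive $b$-bit learner has*

$$b\ge c\,d\kappa/C^2.$$

A competitive learner remains competitive when $D$ is reduced. So any constant $C$ requires $\Omega(d\min\{\kappa,d\})$ bits, once $\min\{\kappa,d\}$ exceeds a constant. The dependence on $C$ also agrees with (5), which attains the factor $C$ by storing $O(d\kappa/C^2)$ numbers.

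### 3.3 Discussions

The bounds in [2], [4], [5], [6] retain an error term whenever $\Delta_T>0$. Theorem 1 removes it for all spectra, and does so for the sharper benchmark (1). The weaker bound (3) does not need reinvestment: it follows from the dual averaging analysis used for FTSL once (6) below is observed. The exact bound does need a new algorithm, because by Theorem 2(a) the error term of FTSL is really incurred.

Some ingredients have precedents. AdaHedge [16] and AdaFTRL [17] make the regularization proportional to an accumulated cost, whereas we use an accumulated saving. Theorem 3 adapts the orthogonal-gradient adversary of [18]. Theorem 4 borrows from [13] the idea of combining a null-space constraint with a sequence of fresh targets. We mask each target by a vector from the constraint subspace, and add a norm penalty that the comparator almost avoids. The penalty is what gives the tight dependence on $C$.

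## 4 Theoretical Analysis

### 4.1 Supporting Results

We repeatedly use that the square root preserves the order $\preceq$ and that inversion reverses it. The first lemma is standard [1].

**Lemma 1.** *If $0\prec H_0\preceq H_1\preceq\cdots$ and $\beta_t=-\eta H_{t-1}^{-1}\bar g_{t-1}$, then*

$$R_T(u)\le\frac{u^\top H_Tu}{2\eta}+\frac\eta2\sum_{t=1}^Tg_t^\top H_{t-1}^{-1}g_t.$$

*Proof.* Let $\Phi_t=\frac\eta2\bar g_t^\top H_t^{-1}\bar g_t$. Monotonicity gives

$$\Phi_t\le\Phi_{t-1}-\langle g_t,\beta_t\rangle+\tfrac\eta2g_t^\top H_{t-1}^{-1}g_t.$$

Sum over $t$, and use convexity together with $-\langle\bar g_T,u\rangle\le\Phi_T+u^\top H_Tu/(2\eta)$. □

**Lemma 2.** *We have $A_t\succeq A_{t-1}+g_tg_t^\top$, and these two matrices have the same $\tau$ largest eigenvalues. Moreover, $G_t\preceq A_t\preceq G_t+\Delta_tI$, $\alpha_t\le\delta$, $\Delta_T\le T\delta^2$, and*

$$\tau\sqrt{\Delta_T}\le\sum_{t=1}^T\alpha_t\le\operatorname{tr}(G_T^{1/2}).\tag{6}$$

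*Proof.* By (2), $A_t$ is obtained from $A_{t-1}+g_tg_t^\top$ by raising all eigenvalues below $\Delta_t$ to $\Delta_t$. This level is at most the $\tau$th eigenvalue, which proves the first claim and $A_t\succeq G_t$. Also, (2) gives $S_t^\top S_t\preceq G_t$.

Consequently, in round $t$ the largest eigenvalue of $A_t$ grows by at most $\delta^2$, and the sum of the $\tau$ largest eigenvalues of $A_t^{1/2}$ grows by at most $\alpha_t$. Since $A_T\succeq\Delta_TI$, we obtain $\Delta_T\le T\delta^2$ and the left side of (6).

For $A\succ0$,

$$\operatorname{tr}\big((A+gg^\top)^{1/2}\big)-\operatorname{tr}(A^{1/2})=\frac12\int_0^1g^\top(A+zgg^\top)^{-1/2}g\,dz.$$

The left side is therefore nonincreasing in $A$, and by continuity this extends to $A\succeq0$. Comparing $A_{t-1}$ with $0$ gives $\alpha_t\le\delta$. Comparing it with $G_{t-1}$ and summing gives the right side of (6). □

The next lemma bounds the saving in one round.

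**Lemma 3.** *Let $A\succeq0$, $\nu>0$ and $\|g\|\le\nu$. Let $x_i\le x_i'$ be the $i$th largest eigenvalues of $A^{1/2}$ and $(A+gg^\top)^{1/2}$. Then*

$$\sum_{i=1}^d(x_i'-x_i)-\frac12g^\top(\nu I+A^{1/2})^{-1}g\ \ge\ \frac\nu3\sum_{i=1}^d\ln\frac{\nu+3x_i'}{\nu+3x_i}.$$

*Proof.* The function $k(\lambda)=\sqrt\lambda-\frac\nu3\ln(1+3\sqrt\lambda/\nu)$ has derivative $\frac12(\nu/3+\sqrt\lambda)^{-1}$. Since $(A+zgg^\top)^{1/2}\preceq A^{1/2}+\nu\sqrt z\,I$,

$$\begin{aligned}
\operatorname{tr}k(A+gg^\top)-\operatorname{tr}k(A)
&=\frac12\int_0^1g^\top\Big(\tfrac\nu3I+(A+zgg^\top)^{1/2}\Big)^{-1}g\,dz\\
&\ge\frac12\int_0^1g^\top\Big(\nu\big(\tfrac13+\sqrt z\big)I+A^{1/2}\Big)^{-1}g\,dz\\
&\ge\frac12g^\top(\nu I+A^{1/2})^{-1}g.
\end{aligned}$$

The last step is Jensen's inequality in an eigenbasis of $A$, with $\int_0^1\sqrt z\,dz=2/3$. Rearranging completes the proof. □

### 4.2 Proof of Theorem 1

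By induction, Lemmas 2 and 3 give $0\le s_t\le\delta$. Hence $H_t$ is nondecreasing, and

$$\delta_{t-1}\le\delta_t\le(1+1/\kappa)\delta_{t-1}.\tag{7}$$

Let $X=\sqrt{\Delta_T}$ and $\mu=\delta_T-\delta$, so that $\sum_ts_t=\kappa\mu$. Lemma 2 gives $A_T^{1/2}\preceq G_T^{1/2}+XI$. By Lemma 1 and (6),

$$R_T(u)\le B_\eta(u)+\frac{D^2}{2\eta}(\mu+X)-\eta\kappa\mu=B_\eta(u)+\frac{\eta\kappa}2(X-\mu).\tag{8}$$

Since $\eta X\le B_\eta(u)/\tau$ by (6), this proves (3).

It remains to show that (4) implies $X\le\mu$. Suppose that $X>\mu$, so every $\delta_t$ lies in $[\delta,\delta+X]$. Define

$$L(\nu)=\ln\Big(1+\frac{3X}\nu\Big),\qquad p(x,\nu)=\frac{\ln(1+3\min\{x,X\}/\nu)}{L(\nu)}.$$

The function $p$ is nonincreasing in $\nu$. Indeed, for $\nu'>\nu$, the map $z\mapsto\ln\big(1+\frac{\nu'}{\nu}(e^z-1)\big)$ is concave, vanishes at zero, and sends $\ln(1+3x/\nu')$ to $\ln(1+3x/\nu)$.

Let $x_{t,i}$ be the $i$th largest eigenvalue of $A_t^{1/2}$, and put

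$$\Psi_t=\sum_{i=1}^\tau p(x_{t,i},\delta_t).$$

Then $\Psi_0=0$, and $\Psi_T=\tau$ because $A_T\succeq X^2I$. By Lemma 2, shrinking does not change the $\tau$ eigenvalues in this sum. So the monotonicity of $p$, Lemma 3 with $\nu=\delta_{t-1}$, and (7) give

$$\Psi_t-\Psi_{t-1}\le\frac{3s_t}{\delta_{t-1}L(\delta_{t-1})}
=\frac{3\kappa(\delta_t-\delta_{t-1})}{\delta_{t-1}L(\delta_{t-1})}
\le3(\kappa+1)\int_{\delta_{t-1}}^{\delta_t}\frac{d\nu}{\nu L(\nu)}.$$

Because $L(\nu)\ge3X/(\nu+3X)$, we have

$$\frac1{\nu L(\nu)}=-\frac{L'(\nu)}{L(\nu)}+\frac1{(\nu+3X)L(\nu)}\le-\frac{L'(\nu)}{L(\nu)}+\frac1{3X}.$$

Summing over $t$ and extending the integral to $[\delta,\delta+X]$ yields

$$\tau\le(\kappa+1)\Big(1+3\ln\frac{L(\delta)}{L(\delta+X)}\Big).\tag{9}$$

Let $z=X/\delta$, which is at most $\sqrt T$ by Lemma 2. Then

$$L(\delta)\le\ln(1+4z)=L(\delta+X)+\ln(1+z),\qquad L(\delta+X)=\ln\Big(1+\frac{3z}{1+z}\Big)\ge\frac z{1+z}.$$

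Therefore

$$\frac{L(\delta)}{L(\delta+X)}\le1+\Big(1+\frac1z\Big)\ln(1+z)\le2+\ln(1+\sqrt T),$$

and (9) contradicts (4). □

### 4.3 Proof of Theorem 2

We use linear losses arranged in $\tau$ blocks. Block $i$ consists of $N$ pairs of gradients $(e_i,-e_i)$, where $e_i$ is the $i$th coordinate vector. Let $X=\sqrt{2N}$. All matrices are diagonal, $A_t$ agrees with $G_t$ on the first $\tau$ coordinates, and $\Delta_t=X^2$ after the last block.

At the end of each pair we have $\bar g_t=0$. At these times, define

$$Y=\operatorname{tr}(G_t^{1/2})-\frac1\eta\sum_{i\le t}\langle g_i,\beta_i\rangle,\qquad h=\delta_t+\sqrt{\Delta_t}.$$

The $k$th pair of a block costs $\eta/(\delta'+\sqrt{2k-1})$ for some $\delta'\in[0,h]$. Its contribution $y_k$ to $Y$ thus satisfies

$$0\le y_k\le\sqrt{2k}-\sqrt{2k-2},\qquad
y_k\le\frac1{\sqrt{2k-2}}-\frac1{h+\sqrt{2k}}\le\frac{h+1}{2(k-1)}\quad(k\ge2).\tag{10}$$

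After any pair, the adversary may end the sequence as follows. Put $h'=\min\{h,X\}$, $N'=N\lceil2\kappa\rceil$ and $\epsilon=\sqrt\kappa\,h'/N'$, and present $N'$ copies of $-\epsilon e_{\tau+1}$.

The proximal matrix stays at least $h'$ on this coordinate, so the learner's total loss in these rounds is at least $-\eta\kappa h'/2$. The comparator $u=De_{\tau+1}$ has loss $-\eta\kappa h'$. Since $\epsilon\sqrt{N'}\le1$, the benchmark for the completed sequence is at most $\eta(\operatorname{tr}(G_t^{1/2})+\kappa+1)$. The regret therefore exceeds the benchmark by at least

$$\eta\Big(\frac\kappa2\min\{h,X\}-Y-\kappa-1\Big).\tag{11}$$

For (a), the second estimate in (10) also holds with the constant damping in place of $h$. After the last block we thus have $Y=O(\ln N)$ and $h\ge X$, so (11) is $\Omega(\sqrt T)$.

For (b), let $W=2+Y/\kappa$. The quantity (11) must be nonpositive after every pair, so

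$$\min\{h,X\}+1\le2W.\tag{12}$$

Consider a block that starts at $W_0$ with $J:=\ln(X/W_0)\ge2$. Within this block, $W\le X/e^2+X/\kappa<X/2$, so (12) gives $h+1\le2W$.

Let $k_0=\lceil W_0^2\rceil+1\le2W_0^2$. By (10), the first $k_0$ pairs increase $\ln W$ by at most $2/\kappa$. Each later pair $k$ increases it by at most

$$-\ln\Big(1-\frac1{\kappa(k-1)}\Big)\le\frac2{\kappa(k-1)},$$

and these terms sum to at most $4J/\kappa$. The block therefore reduces $\ln(X/W)$ from $J$ to no less than $J(1-5/\kappa)\ge Je^{-10/\kappa}$.

Initially $\ln(X/W)=\frac12\ln(N/2)$. After the last block $h\ge X$, so (12) forces $\ln(X/W)<2$. Hence $\frac12\ln(N/2)\,e^{-10\tau/\kappa}<2$, which proves (b). □

### 4.4 Proof of Theorem 3

Work in a fixed subspace of dimension $\tau+2$, and fix a unit vector $e$ in it. Choose $g_t\perp U_{t-1}$ with $\|g_t\|=\delta$ and $\langle g_t,e\rangle=-\delta/\sqrt T$.

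By induction, the projection of $e$ onto $U_t$ has squared norm at most $t/T$. The choice of $g_t$ is thus always possible: the complement of $U_{t-1}$ has dimension at least two, and the projection of $e$ onto it has norm at least $1/\sqrt T$.

The learner has zero loss, so $R_T(De)=\delta D\sqrt T$. The bound on $B_\eta(De)$ follows from

$$e^\top G_T^{1/2}e\le\sqrt{e^\top G_Te}=\delta,\qquad\operatorname{tr}(G_T^{1/2})\le\delta\sqrt{(\tau+2)T}.\qquad\square$$

### 4.5 Proof of Theorem 4

Let $K$ be a sufficiently large absolute integer constant. Take integers $K\le m\le n$, and set

$$r=Kn,\qquad T=mn,\qquad\gamma=r^{-1/2}.$$

Assume $d\ge Kmr$ and $b\le nd$. Rescaling decisions and losses preserves $\kappa$ and $C$, so we may take $D=2\sqrt m$ and $\delta=3$.

**The losses.** Draw the following independently:

- a matrix $V\in\mathbb R^{r\times d}$ and vectors $w_1,\dots,w_m\in\mathbb R^d$, all with independent $\mathcal N(0,1/d)$ entries;
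- uniform unit vectors $c_1,\dots,c_m$ and $q_1,\dots,q_T$ in $\mathbb R^r$.

Define

$$u=\sum_{j=1}^mw_j,\qquad z_j=V^\top c_j,\qquad y_j=w_j+z_j,\qquad a_t=V^\top q_t.$$

Let $P_j$ project onto the orthogonal complement of $w_1,\dots,w_{j-1}$, and let

$$\mathcal C_j=\{v\in\operatorname{range}(P_j):\|v\|\le1,\ |\langle v,u\rangle|\le3\}.$$

There are $m$ epochs of $n$ rounds. In round $t$ of epoch $j$, writing $x=P_j\beta$, the loss is

$$f_t(\beta)=|\langle a_t,x\rangle|+\gamma\Big(\frac12-\langle y_j,x\rangle\Big)_++\frac\gamma{400}\max_{v\in\mathcal C_j}\langle v,x\rangle .\tag{13}$$

It is convex and nonnegative. The subgradient rule treats the three terms separately. It uses zero at the kinks of the first two, and the maximizer of minimum norm in the third.

We also consider an *ideal run* with the same seed, in which the maximum in (13) is replaced by $\|x\|$. This term has subgradient $v_t=x/\|x\|$, or $v_t=0$ if $x=0$. If $v_t\in\mathcal C_j$ in every round, the real and ideal runs coincide.

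**A typical instance.** Let $\mathcal E$ be the event that

1. all $a_t,w_j,z_j$ have norm at most $2$, and $\|u\|\le D$;
2. $\frac12\le\langle y_j,P_ju\rangle\le2$ for every $j$;
3. $\sum_t\langle a_t,P_ju\rangle^2\le T\gamma^2/128^2$, where $j$ is the epoch of $t$.

By Gaussian concentration, the first condition fails with probability at most $(T+2m+1)e^{-d/2}$. For the second, write

$$\langle y_j,P_ju\rangle=\|P_jw_j\|^2+\langle P_jz_j,w_j\rangle+\Big\langle P_jy_j,\sum_{i>j}w_i\Big\rangle.$$

This has mean $(d-j+1)/d\in[3/4,1]$ and variance at most $3m/d$. By Chebyshev's inequality and a union bound, the second condition fails with probability at most $48m^2/d$. Each summand in the third condition has mean at most $m/d\le\gamma^2/K$, so Markov's inequality applies. Altogether, $\Pr(\mathcal E)=1-O(1/K)$.

In the ideal run, $v_t$ is independent of $w_{j+1},\dots,w_m$. Hence $|\langle v_t,\sum_{i>j}w_i\rangle|\le1$ in all rounds, except with probability $2Te^{-d/(2m)}=O(1/K)$. Together with $\|w_j\|\le2$, this puts $v_t$ in $\mathcal C_j$. So, with probability $1-O(1/K)$, the event $\mathcal E$ holds and the two runs coincide.

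**The learner cannot unmask the target.** Fix a round $t$ of epoch $j$ in the ideal run. Write $x=P_j\beta_t$, drop the index $j$ from $c_j,w_j,y_j,z_j$, and let $\zeta=w-z$.

Condition on the seed, on all the vectors $q_i$, and on $(w_i,c_i)_{i<j}$. The memory state $Z$ at the start of the epoch is now a function of $V$. Let $\Pi$ project onto the span of this epoch's $n$ vectors $q_i$, and let $\Pi^\perp=I-\Pi$. Then $x$ is a function of $(Z,\Pi V,y)$.

Given $c$, the vectors $\zeta$ and $y$ are independent with law $\mathcal N(0,2I/d)$, and $w$ is independent of $V$. Writing $\mathcal I$ for mutual information, we obtain

$$\begin{aligned}
\mathcal I(\zeta;x\mid c)&\le\mathcal I(\zeta;Z,\Pi V\mid y,c)\le\mathcal I(z,w;Z,\Pi V\mid c)\\
&=\mathcal I(z;\Pi V\mid c)+\mathcal I(z;Z\mid\Pi V,c).
\end{aligned}\tag{14}$$

The first term equals

$$\frac d2\,\mathbb E\ln\frac1{\|\Pi^\perp c\|^2}\le\frac d2\,\mathbb E\frac{\|\Pi c\|^2}{\|\Pi^\perp c\|^2}=\frac{dn}{2(r-n-2)}.$$

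For the second term, let $e_1,\dots,e_{r-n}$ be any orthonormal basis of $\operatorname{range}(\Pi^\perp)$. The vectors $V^\top e_i$ are independent given $\Pi V$, so

$$\sum_i\mathcal I(V^\top e_i;Z\mid\Pi V)\le b\ln2.$$

Given $(\Pi V,c)$, knowing $z$ is equivalent to knowing $V^\top e$ for $e=\Pi^\perp c/\|\Pi^\perp c\|$. This $e$ is uniform on the unit sphere of $\operatorname{range}(\Pi^\perp)$. Averaging over a uniformly random basis bounds the second term by $b\ln2/(r-n)$. Thus (14) is $O(d/K)$.

If $x$ were independent of $\zeta$, the event $\langle\zeta,x\rangle>\|x\|/400$ would have probability at most $\exp(-d/800^2)$. Data processing for relative entropy, applied to the indicator of this event, now gives

$$\Pr\big(\langle\zeta,x\rangle>\|x\|/400\big)\le\frac{800^2}{d}\big(\mathcal I(\zeta;x\mid c)+\ln2\big)=O(1/K).\tag{15}$$

**The regret.** Note that $\langle y,x\rangle=2\langle z,x\rangle+\langle\zeta,x\rangle$. Outside the event in (15), at least one of the following therefore holds:

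$$\langle y,x\rangle\le\tfrac38,\qquad\|x\|/400\ge\tfrac18,\qquad|\langle z,x\rangle|\ge\tfrac18.$$

In the first two cases, the ideal loss is at least $\gamma/8$. In the third, $\|Vx\|\ge1/8$. We now remove the conditioning. The vector $q_t$ is independent of $(V,x,c,w)$, and its one-dimensional marginals have density at most $\sqrt{r/(2\pi)}$. So in the third case, $|\langle a_t,x\rangle|=|\langle q_t,Vx\rangle|\ge\gamma/16$ with probability at least $0.6$.

It follows that, with probability at least $0.6-O(1/K)\ge1/2$, the event $\mathcal E$ holds and the real loss in round $t$ is at least $\gamma/16$. Because losses are nonnegative,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tf_t(\beta_t)\Big]\ge\gamma T/32.$$

On $\mathcal E$, the comparator's total loss is at most $\gamma T(1/128+3/400)\le\gamma T/64$. Since $\mathcal E$ does not involve the seed, some fixed instance in $\mathcal E$ satisfies

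$$\mathbb E R_T(u)\ge\frac{\gamma T}{64}=\frac m{64}\sqrt{\frac nK}.\tag{16}$$

**The benchmark.** On this instance the losses are $3$-Lipschitz, and every subgradient satisfies

$$|\langle g_t,u\rangle|\le|\langle a_t,P_ju\rangle|+\gamma(2+3/400).$$

Thus $\sqrt{u^\top G_Tu}\le3\gamma\sqrt T\le3\sqrt m$, which gives $u^\top G_T^{1/2}u\le6m$.

Next, $\operatorname{tr}(G_T^{1/2})$ is the nuclear norm of the matrix of gradients. The first two terms of (13) together contribute a vector of norm at most $3$, lying in the span of the rows of $V$ and the $w_j$. The third contributes a vector of norm at most $\gamma$. Hence

$$\operatorname{tr}(G_T^{1/2})\le3\sqrt{(r+m)T}+\gamma T\le6n\sqrt{Km}.$$

For every seed, we conclude that $B_\eta(u)\le9m/\eta+6\eta n\sqrt{Km}$. Substituting $\eta=2\sqrt{m/\kappa}$ and using (16),

$$\frac{\mathbb E B_\eta(u)}{\mathbb E R_T(u)}\le768K\Big(\sqrt{\frac\kappa{mn}}+\sqrt{\frac n\kappa}\Big).\tag{17}$$

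Finally, set $\Lambda=(2304KC)^2$, $n=\lfloor\kappa/\Lambda\rfloor$ and $m=\lceil2\Lambda^2\rceil$. If the absolute constant in the theorem is small enough, its hypotheses ensure $K\le m\le n$ and $d\ge Kmr$. The right side of (17) is then at most $2/(3C)$, so the learner is not $C$-competitive. Every $C$-competitive learner therefore has $b>nd\ge d\kappa/(2\Lambda)$. □

## 5 Conclusion

The sketching size needed to retain the guarantee of ADA-FULL is determined by $D^2/\eta^2$, with no low-rank assumption. ADA-FDR retains the guarantee exactly at the cost of an extra factor $\log\log T$, which is optimal among damped FD methods. The dependence on $D^2/\eta^2$ is necessary for all learners.

Our upper bounds assume exact arithmetic, whereas Theorem 4 counts bits, and we have not evaluated the algorithm experimentally. It remains open whether another type of algorithm can remove the factor $\log\log T$, and whether Theorem 4 extends to approximation factors beyond order $\kappa^{1/6}$, as Theorem 3 does.
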